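# The Deadly Triad for Expectile Multi-Step Q-Learning: An Exact Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile $n$-step Q-learning (ENQ) has a sup-norm contractive operator for every expectile level $\tau$ and backup horizon $n$. We determine what remains of this guarantee under function approximation. Let $C\ge1$ measure how far the bootstrap departs from the data, with $C=1$ for in-sample methods on stationary data. The answer is governed by one inequality,
$$(2\tau-1)^2+C\gamma^{2n}<1 .$$
When it holds, fitted ENQ converges over every closed convex function class, and the sampled linear algorithm has a finite-sample guarantee at every target-update rate. When it is reversed, both can diverge with a single realizable feature, and so can Implicit Q-Learning. The same inequality is necessary and sufficient for *any* estimator to attain the rate $N^{-1/2}$ from $N$ segments under realizability alone. Beyond the threshold, the minimax error over a finite class $\mathcal F$ is $\Theta((\log|\mathcal F|/N)^{1/\alpha})$. The exponent $\alpha>2$ is explicit and scales as the effective horizon divided by $n$. An estimator that uses only segment endpoints and no action likelihoods attains this rate.

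## 1 Introduction

Expectile regression lets a critic improve on the behavior in its data without computing importance ratios. It underlies Implicit Q-Learning (IQL; Kostrikov et al. 2022). Ghanem and Ghogho (2026) apply it to $n$-step targets, to counter the pessimism caused by poor logged continuations. They prove that the resulting ENQ operator is a $\gamma^n$-contraction and bound its bias. They leave open function approximation, target-network lag, actor approximation, and finite samples.

Those four omissions cover the main reason for using long backups, which is to limit the damage from bootstrapping on an approximate critic. A sup-norm contraction does not control that damage. An expectile loss reweights the data, so it can combine with bootstrapping and approximation to recreate the "deadly triad", even when no unseen action is ever queried. Raising $\tau$ strengthens the reweighting, while raising $n$ weakens the bootstrap.

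Our question is: *how much asymmetry can an $n$-step backup support under function approximation, and can a better algorithm support more?*

Our contributions are:

- **An exact stability threshold.** ENQ is stable for all MDPs and features when $(2\tau-1,\sqrt C\gamma^n)$ lies inside the unit circle, and can diverge at every point outside it. For IQL at $\gamma=0.99$, the threshold is $\tau\approx0.57$.
- **A matching limit for all algorithms.** Under realizability alone, root-$N$ estimation of the ENQ fixed point is possible exactly inside the same circle. The lower bound holds even when the expectile weights cause almost no shift in the state distribution.
- **Minimax rates.** Off the circle, we determine the optimal error up to factors independent of $N$ and $|\mathcal F|$. Longer backups reduce the *exponent* of the sample complexity. At $\tau=0.8$, $\gamma=0.99$ and $C=1$, accuracy $\varepsilon$ costs about $\varepsilon^{-24}$ segments for $n=1$, $\varepsilon^{-6.8}$ for $n=4$, and $\varepsilon^{-2}$ for $n\ge23$.

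## 2 Related Work

**Asymmetric value learning.** Expectiles are due to Newey and Powell (1987), and asymmetric temporal-difference (TD) updates to Mihatsch and Neuneier (2002). Besides IQL and ENQ, they appear in expectile V-learning (Ma et al. 2022) and endpoint replay (Panahi et al. 2026). Long-Horizon Q-learning (LQL; Abraham et al. 2026) instead penalizes violated inequalities along whole segments. Our lower bound allows access to whole segments.

**Stability with function approximation.** Linear TD converges on-policy (Tsitsiklis and Van Roy 1997) and can diverge off-policy (Baird 1995). Melo et al. (2008) give a sufficient condition for Q-learning, and Carvalho et al. (2023) stabilize it with sufficiently long backups. The closest results concern robust and risk-averse TD (Tamar et al. 2014; Köse and Ruszczyński 2021), and bound the reweighting of the transition kernel uniformly. For a one-step expectile, that approach requires $\gamma^2\tau/(1-\tau)<1$ in the worst case. It permits $2\tau-1$ of order $1-\gamma$, whereas the true threshold is $\sqrt{1-\gamma^2}$.

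**Limits of realizability.** Offline learning without Bellman completeness can be intractable (Wang et al. 2021; Foster et al. 2022). Jia et al. (2024) relate the difficulty to coverage in an aggregated model. We borrow from this line the device of hiding state types among many indistinguishable copies. Perdomo et al. (2023) compare stability with learnability for linear policy evaluation, where the two can differ on a given instance. We show that for the expectile family their worst-case boundaries coincide, and we find the rate on both sides.

**Techniques.** Our estimator follows the pairwise comparisons of Xie and Jiang (2021) and the residual test functions of Zanette and Wainwright (2022). The new ingredient is a choice of tests adapted to the critical exponent. The constants $K_p$ below are generalized Kantorovich constants, and their limit is Specht's ratio (see Furuta et al. 2005). The stochastic-gradient argument adapts Bhandari et al. (2018). The lower bound uses Cramér's change of measure and Assouad's method.

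## 3 Preliminaries

Consider an MDP with finite but arbitrarily large state and action spaces, and discount $\gamma\in(0,1)$. Rewards may be drawn jointly with the next state and satisfy $|r|\le R_{\max}$. Write $Q_{\max}=R_{\max}/(1-\gamma)$. Fix $\tau\in[\frac12,1)$ and put $\bar\tau=1-\tau$.

The data are $N$ independent segments of length $n$. Each starts from $x=(s_0,a_0)\sim\mu$, continues under a behavior policy $\pi_\beta$, and has return $G=\sum_{k<n}\gamma^kr_k$. Functions are considered on the support of $\mu$, and $\|\cdot\|$ is the $L^2(\mu)$ norm.

**Bootstrap.** A critic $f$ is bootstrapped through $B_f=\max_{a\in\mathcal C}f(s_n,a)$. Here $\mathcal C$ is a nonempty, possibly random candidate set, drawn given $s_n$ and independently of $f$.

**Assumption 1 (Bootstrap coverage).** For all $(s,a)$, $\ \mathbb P(s_n=s,\ a\in\mathcal C)\le C\mu(s,a)$.

When $s_n$ has the same law as $s_0$, the usual bootstraps satisfy this as follows.

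| Bootstrap | $C$ |
|---|---|
| Logged next action | $1$ |
| Best of $k$ behavior samples | $k$ |
| Fixed actor $\pi$ | $\max\pi/\pi_\beta$ |
| Greedy | $1/\min\pi_\beta$ |

Since $|B_f-B_g|\le\max_{a\in\mathcal C}|f-g|(s_n,a)$, every nondecreasing $\varphi\ge0$ satisfies
$$\mathbb E\,\varphi(|B_f-B_g|)\le C\,\mathbb E_\mu\,\varphi(|f-g|).\tag{1}$$
Our upper bounds use Assumption 1 only through (1). They therefore also cover the *state-value form*, in which $x=s_0$ and $B_f=f(s_n)$, with $C=1$ on stationary data.

**The ENQ fixed point.** The expectile loss is $\ell_\tau(y)=|\tau-\mathbb 1(y<0)|y^2$. Half its derivative is
$$\psi(y)=\max\{\tau y,\bar\tau y\},$$
whose difference quotients lie in $[\bar\tau,\tau]$. Let $\delta_f=G+\gamma^nB_f-f(x)$.

The ENQ operator maps $f$ to the conditional $\tau$-expectile of $G+\gamma^nB_f$ given $x$. Expectiles are monotone and commute with constant shifts, so the operator is a $\gamma^n$-contraction in sup norm, as Ghanem and Ghogho show for the greedy bootstrap. Its fixed point $Q=Q^n_\tau$ is the unique solution of
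$$\mathbb E[\psi(\delta_Q)\mid x]=0.\tag{2}$$

For $p>1$ and $p'=p/(p-1)$, put $K_p=1$ if $\tau=\frac12$, and otherwise
$$K_p=\frac{\tau^{p'}-\bar\tau^{p'}}{p\,(\bar\tau\tau^{p'}-\tau\bar\tau^{p'})}\left(\frac{\tau^{p'}-\bar\tau^{p'}}{p'(\tau-\bar\tau)}\right)^{p-1}.$$

**Lemma 1 (Power envelope).** For every $p>1$:

(i) There is $A_p>0$ such that $\psi(t-1)\le A_p(K_pt^p-1)$ for all $t\ge0$.

(ii) There are $t_\pm>0$ and probabilities $q_\pm>0$, summing to one, with the following property. If $(X,W)$ equals $(t_+,\tau)$ with probability $q_+$ and $(t_-,\bar\tau)$ otherwise, then $\mathbb E[WX]=\mathbb EW$, $\ W\propto X^{p-1}$, and $\mathbb EX^p=1/K_p$.

(iii) $K_p\ge1$ is continuous and nonincreasing in $p$, and $K_2=1/(4\tau\bar\tau)$. For $\Lambda=\tau/\bar\tau>1$, its limit is $K_\infty=(\Lambda-1)\Lambda^{1/(\Lambda-1)}/(e\log\Lambda)$.

(Proof: Appendix A.)

**Definition 1 (Circle and critical exponent).** The *margin* is
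$$M=1-(2\tau-1)^2-C\gamma^{2n}=4\tau\bar\tau-C\gamma^{2n}.$$
The parameters are *inside*, *on*, or *outside the circle* according as $M>0$, $M=0$, or $M<0$. Set $\alpha=2$ if $M\ge0$. If $M<0$, let $\alpha>2$ be the unique solution of
$$C\gamma^{n\alpha}K_\alpha=1.\tag{3}$$

The solution exists because $C\gamma^{np}K_p$ exceeds one at $p=2$ and decreases continuously and strictly to zero. Equation (3) also holds on the circle.

## 4 Expectile Learning with Function Approximation

**Fitted ENQ.** For a nonempty closed convex class $\mathcal F\subset L^2(\mu)$, iterate
$$\Phi g=\arg\min_{f\in\mathcal F}\ \mathbb E\,\ell_\tau\big(G+\gamma^nB_g-f(x)\big).$$

**Sampled ENQ.** For a linear critic $f_\theta=\phi^\top\theta$ with $|\phi|\le1$, set $\bar\theta_0=\theta_0$ and use a fresh segment at each step:
$$\begin{aligned}\theta_{k+1}&=\theta_k+\eta\,\phi(x)\,\psi\big(G+\gamma^nB_{f_{\bar\theta_k}}-f_{\theta_k}(x)\big),\\ \bar\theta_{k+1}&=(1-\zeta)\bar\theta_k+\zeta\theta_{k+1}.\end{aligned}\tag{4}$$
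This is the algorithm of Ghanem and Ghogho with one critic and target-update rate $\zeta\in(0,1]$.

**Residual tests.** Outside the circle we need a different estimator. Let $\mathcal F$ be a finite class bounded by $Q_{\max}$, and rescale so that $Q_{\max}=\frac12$. For a failure probability $\xi$, put $\epsilon=\log(10|\mathcal F|/\xi)/N$ and
$$h_p(u)=\operatorname{sgn}(u)|u|^{p-1},\qquad h_*(u)=h_\alpha(u)\Big(1-\big(\epsilon/|u|^\alpha\big)^{1-2/\alpha}\Big)_+,$$
with $h_*(0)=0$. Let $\mathcal H=\{h_2\}$ inside the circle and $\mathcal H=\{h_{2\alpha-2},h_*\}$ outside it.

Write $\mathbb E_N$ for the empirical mean. The estimator $\hat f$ is any $f\in\mathcal F$ such that
$$\big|\mathbb E_N[h(f-g)\,\psi(\delta_f)]\big|\le\sqrt{2\epsilon\,\mathbb E_N[h(f-g)^2]}\qquad\text{for all }g\in\mathcal F,\ h\in\mathcal H,\tag{5}$$
where $f-g$ is evaluated at $x$. If no function passes, the output is arbitrary.

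**Computational profile.** Like ENQ, the tests evaluate critics only at the two ends of a segment. They need the bound $C$ but no action likelihoods. They compare all pairs in $\mathcal F$, so they are not efficient for large classes.

## 5 Theoretical Analysis

Assumption 1 holds throughout. No result assumes that $\mathcal F$ is closed under a Bellman operator. Put
$$\lambda=\frac{\sqrt C\,\gamma^n}{2\sqrt{\tau\bar\tau}},$$
so that $\lambda<1$ exactly inside the circle.

**Theorem 1 (Convergence inside the circle).** Suppose $M>0$.

**(a)** For every closed convex $\mathcal F$, the map $\Phi$ is a $\lambda$-contraction in $L^2(\mu)$. Its fixed point $f^\circ$ satisfies
$$\|f^\circ-Q\|\le\frac{\inf_{f\in\mathcal F}\|f-Q\|}{2\sqrt{\tau\bar\tau}-\sqrt C\gamma^n}.$$

**(b)** For a linear class with $\mathbb E\phi\phi^\top\succeq\omega I$ and $\omega>0$, write $f^\circ=f_{\theta^\circ}$ and $\sigma^2=\mathbb E\psi(\delta_{f^\circ})^2$. For every $\zeta\in(0,1]$ and $0<\eta\le\min\{\zeta,M/24\}$, the iterates (4) satisfy
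$$\mathbb E|\theta_N-\theta^\circ|^2\le3\Big(1+\frac{\eta M\omega}{8}\Big)^{-N}|\theta_0-\theta^\circ|^2+\frac{48\eta\sigma^2}{M\omega}.$$

A step size of order $(\log N)/N$ gives mean squared error $O((\log N)/N)$. Outside the circle, neither small steps nor a slow target network restores stability.

**Theorem 2 (Divergence outside the circle).** Suppose $M<0$. There is an instance with zero rewards and one feature, so that $Q=f_0$ is realizable, on which the following hold from every $\theta_0>0$.

**(a)** The fitted ENQ parameter tends to infinity geometrically.

**(b)** Under (4), $\mathbb E\theta_k$ tends to infinity geometrically, for all $\eta,\zeta\in(0,1]$.

In all our hard instances, $s_n$ has the law of $s_0$ and the bootstrap is a fixed actor. If $C=1$ or $C\ge2$, the greedy bootstrap can be used instead.

Fitted IQL alternates a least-squares fit of $Q(s,a)$ to $r+\gamma V(s')$ with an expectile fit of $V(s)$ to $Q(s,a)$. It queries only logged actions, yet it has the same threshold.

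**Corollary 1 (IQL).** On stationary data, fitted IQL converges over all closed convex classes if $(2\tau-1)^2+\gamma^2<1$. If $(2\tau-1)^2+\gamma^2>1$, it can diverge in a deterministic MDP with realizable one-dimensional linear classes.

The next theorem shows that the circle also limits every other algorithm. Its constants $c,c'>0$ depend only on $(\tau,\gamma,n,C)$.

**Theorem 3 (Minimax rates).**

**(a)** Suppose $M\ne0$, and let $\mathcal F$ be a finite class bounded by $Q_{\max}$ that contains $Q$. With probability at least $1-\xi$, the estimator (5) satisfies
$$\|\hat f-Q\|\le c'\,Q_{\max}\Big(\frac{\log(10|\mathcal F|/\xi)}{N}\Big)^{1/\alpha}.$$

**(b)** For all $N\ge d\ge1$, there is a class $\mathcal F$ of size $2^d$, bounded by $Q_{\max}$, and a family of instances with $Q\in\mathcal F$, with the following property. Every estimator $\hat Q$ based on $N$ complete segments satisfies, on some instance and with probability at least $1/8$,
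$$\|\hat Q-Q\|\ge c\,Q_{\max}\,(d/N)^{1/\alpha}.$$
If $M=0$, this holds with an additional factor $\sqrt{\log(4N/d)}$ on the right.

**(c)** Suppose $M\le0$ and fix $\varepsilon_0>0$. Allowing $c$ to depend on $\varepsilon_0$, the instances in (b) can be chosen to have almost no distribution shift. Precisely, for any $f\in\mathcal F$, reweight segments by $|\tau-\mathbb 1(\delta_f<0)|$, normalized given $x$. The probability of each value of $s_n$ then changes by a factor of at most $1+\varepsilon_0$.

Thus the minimax rate is $N^{-1/2}$ if and only if $M>0$. By (c), the slow rate does not require the expectile weights to steer the process toward poorly covered states. It arises because the function class hides distinctions between states.

For $C=1$, the lower bounds also hold in state-value form with deterministic dynamics: let the logged action name the reward and the next state. At $n=1$, that fixed point is the IQL value function.

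**Remark 1 (The benefit of a longer backup).** Outside the circle, (3) and Lemma 1(iii) give
$$\frac{\log(CK_\infty)}{n\log(1/\gamma)}\le\alpha\le\frac{\log(CK_2)}{n\log(1/\gamma)}.$$
Accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-\alpha}\log|\mathcal F|)$ segments. At fixed $\tau$, the exponent therefore falls roughly as $1/n$ until it reaches $2$.

**Remark 2 (The cost of correcting pessimism).** The expectile of an indicator with mean $q$ is $\Lambda q/(\Lambda q+1-q)$. Giving constant weight to continuations of probability $e^{-\kappa n}$ thus requires odds $\Lambda$ of order $e^{\kappa n}$. With $\Lambda=e^{\kappa n}$, both $\log K_2$ and $\log K_\infty$ equal $\kappa n+o(n)$, so
$$\alpha\to\max\{2,\ \kappa/\log(1/\gamma)\}\qquad(n\to\infty).$$
Long backups can therefore absorb a per-step correction $\kappa<2\log(1/\gamma)$ at the parametric rate. Any $\kappa>2\log(1/\gamma)$ leaves a slower rate however large $n$ becomes.

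## 6 Conclusion

Under function approximation, the expectile level and the backup horizon are tied together by $(2\tau-1)^2+C\gamma^{2n}<1$. This inequality separates guaranteed convergence from possible divergence for ENQ and IQL. It also separates parametric from slower rates for all estimators, and equation (3) gives the slower rate exactly.

It remains open whether that rate can be attained for linear critics in time polynomial in the dimension. The exact rate on the circle is also undetermined.

## References

- Abraham, Shi, and Finn (2026). Long-horizon Q-learning: Accurate value learning via n-step inequalities. arXiv:2605.05812.
- Baird (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Bhandari, Russo, and Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Carvalho, Santos, and Melo (2023). Multi-Bellman operator for convergence of Q-learning with linear function approximation. Preprint.
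- Foster, Krishnamurthy, Simchi-Levi, and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Furuta, Mićić Hot, Pečarić, and Seo (2005). *Mond–Pečarić Method in Operator Inequalities*.
- Ghanem and Ghogho (2026). Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034.
- Jia, Rakhlin, Sekhari, and Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Köse and Ruszczyński (2021). Risk-averse learning by temporal difference methods with Markov risk measures. *JMLR*.
- Kostrikov, Nair, and Levine (2022). Offline reinforcement learning with implicit Q-learning. *ICLR*.
- Ma et al. (2022). Offline reinforcement learning with value-based episodic memory. *ICLR*.
- Melo, Meyn, and Ribeiro (2008). An analysis of reinforcement learning with function approximation. *ICML*.
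- Mihatsch and Neuneier (2002). Risk-sensitive reinforcement learning. *Machine Learning*.
- Newey and Powell (1987). Asymmetric least squares estimation and testing. *Econometrica*.
- Panahi, Ashrafi, Du, Patterson, White, and White (2026). Endpoint replay: Compressing the recency buffer in deep reinforcement learning. arXiv:2607.25123.
- Perdomo, Krishnamurthy, Bartlett, and Kakade (2023). A complete characterization of linear estimators for offline policy evaluation. *JMLR*.
- Tamar, Mannor, and Xu (2014). Scaling up robust MDPs using function approximation. *ICML*.
- Tsitsiklis and Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- Wang, Foster, and Kakade (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
- Xie and Jiang (2021). Batch value-function approximation with only realizability. *ICML*.
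- Zanette and Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.

# Technical Appendix

## A Power envelope (Lemma 1)

For $\tau=\frac12$, take $A_p=1/(2p)$, $t_\pm=1$ and $q_\pm=\frac12$. Now let $\tau>\frac12$ and set
$$k=\frac{p'(\tau-\bar\tau)}{\tau^{p'}-\bar\tau^{p'}},\qquad A_p=\frac{\bar\tau\tau^{p'}-\tau\bar\tau^{p'}}{\tau^{p'}-\bar\tau^{p'}}>0.$$
Then $w-kw^{p'}/p'=A_p$ for both $w\in\{\tau,\bar\tau\}$, and $A_pK_p=1/(pk^{p-1})$.

(i) Young's inequality gives $wt\le kw^{p'}/p'+t^p/(pk^{p-1})$, with equality at $t=kw^{p'-1}$. Subtract $w$ and maximize over $w\in\{\tau,\bar\tau\}$.

(ii) Take $t_+=k\tau^{p'-1}$ and $t_-=k\bar\tau^{p'-1}$, so that $W\propto X^{p-1}$. By the mean value theorem, $k=y^{1-p'}$ for some $y\in(\bar\tau,\tau)$. Hence $t_-<1<t_+$, and we can choose $q_\pm>0$ with $\mathbb E[W(X-1)]=0$. Equality holds in (i) at $t_\pm$, so $\mathbb EX^p=1/K_p$.

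(iii) Setting $t=1$ in (i) gives $K_p\ge1$. For $b>1$, let $X$ be the variable in (ii) for the exponent $bp$. Since $X^b-1\ge b(X-1)$, we have $\mathbb E\psi(X^b-1)\ge b\,\mathbb E\psi(X-1)=0$. Part (i) then gives $K_p\,\mathbb EX^{bp}\ge1$, that is, $K_p\ge K_{bp}$.

Continuity and the value of $K_2$ follow from the formula. As $p\to\infty$, its two factors tend to $(\Lambda-1)/(\tau\log\Lambda)$ and $\tau\Lambda^{1/(\Lambda-1)}/e$. ∎

## B Proof of Theorem 1

For $w\in[\bar\tau,\tau]$, we have $w-w^2\ge\tau\bar\tau$ and $wuv\le w^2u^2+v^2/4$. Therefore
$$wu(u-v)\ge\tau\bar\tau\,u^2-v^2/4.\tag{6}$$

**Regression is Lipschitz in its target.** The expectile fit $f$ of a target $Y$ over $\mathcal F$ exists and is unique by strong convexity. It satisfies $\mathbb E[(g-f)\psi(Y-f)]\le0$ for all $g\in\mathcal F$.

Let $f_1,f_2$ be the fits of $Y_1,Y_2$, and put $u=f_1-f_2$ and $v=Y_1-Y_2$. Adding the two optimality conditions gives $\mathbb E[wu(u-v)]\le0$, where $w$ is a difference quotient of $\psi$. By (6),
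$$2\sqrt{\tau\bar\tau}\,\|f_1-f_2\|\le\big(\mathbb E(Y_1-Y_2)^2\big)^{1/2}.\tag{7}$$

**(a)** By (7) and (1), $\|\Phi g_1-\Phi g_2\|\le\lambda\|g_1-g_2\|$ for arbitrary $g_1,g_2$.

Now fix $g\in\mathcal F$, and put $u=\Phi Q-Q$ and $v=g-Q$. Optimality gives $\mathbb E[(v-u)\psi(\delta_Q-u)]\le0$, while (2) gives $\mathbb E[(v-u)\psi(\delta_Q)]=0$. Subtracting yields $\mathbb E[wu(u-v)]\le0$, so $2\sqrt{\tau\bar\tau}\|u\|\le\|v\|$ by (6). Combine this with $\|f^\circ-Q\|\le\lambda\|f^\circ-Q\|+\|u\|$.

**(b)** Let $e_k=\theta_k-\theta^\circ$ and $\bar e_k=\bar\theta_k-\theta^\circ$, and write $\|e\|$ for $\|\phi^\top e\|$. The update direction is
$$\phi\,\psi(\delta_{f^\circ})-\phi\,w(u-v),\qquad u=\phi^\top e_k,\quad v=\gamma^n(B_{f_{\bar\theta_k}}-B_{f^\circ}).$$
Let $\mathbb E_k$ condition on the past. The first term has mean zero, and $\mathbb E_kv^2\le C\gamma^{2n}\|\bar e_k\|^2$. The second moment of the direction is at most $3(\sigma^2+\|e_k\|^2+\|\bar e_k\|^2)$.

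Put $c_0=\tau\bar\tau+C\gamma^{2n}/4\le\frac12$. Using (6) and $3\eta\le M/8$,
$$\mathbb E_k|e_{k+1}|^2\le|e_k|^2-\eta c_0\big(\|e_k\|^2-\|\bar e_k\|^2\big)-\frac{\eta M}{8}\big(\|e_k\|^2+\|\bar e_k\|^2\big)+3\eta^2\sigma^2.$$

Define $Z_k=\eta c_0\frac{1-\zeta}{\zeta}\|\bar e_{k-1}\|^2$, with $\bar e_{-1}=e_0$. Convexity gives $\|\bar e_k\|^2\le(1-\zeta)\|\bar e_{k-1}\|^2+\zeta\|e_k\|^2$, and hence
$$Z_{k+1}-Z_k\le\eta c_0\big(\|e_k\|^2-\|\bar e_k\|^2\big).$$
Also $Z_{k+1}\le\|\bar e_k\|^2$, because $\eta\le\zeta$.

Put $\rho=\eta M\omega/8$ and $L_k=|e_k|^2+(1+\rho)Z_k$. Since $\omega\le1$, these inequalities give
$$\mathbb EL_{k+1}\le\mathbb E\big[(1-\rho)|e_k|^2+Z_k\big]+3\eta^2\sigma^2\le\frac{\mathbb EL_k}{1+\rho}+3\eta^2\sigma^2.$$
Iterate, using $L_0\le3|e_0|^2$ and $\sum_{k\ge0}(1+\rho)^{-k}\le2/\rho$. ∎

## C Proof of Theorem 2 and Corollary 1

**Tree instances.** Both negative results use a finite binary tree whose nodes are decision states. The behavior chooses *climb* with probability $1/C$ and *quit* otherwise. When $C=1$, we omit the action quit.

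At an internal node $z$, climbing selects the child $z\pm$ with probability $q_\pm$. Quitting, or acting at a leaf, selects the root $o$. The selected node is reached after $n-1$ waiting steps, on which rewards vanish and actions have no effect.

Let $\nu$ be the stationary law of the chain of nodes, and draw $s_0\sim\nu$ and $a_0\sim\pi_\beta$. A node $z$ at depth $k$ has $\nu(z)=\nu(o)P(z)$, where $P(z)$ is $C^{-k}$ times the product of the $q_\pm$ along its path. The actor that always climbs satisfies Assumption 1. So does the greedy bootstrap if $C=1$ or $C\ge2$.

**Theorem 2.** Take the complete tree of depth $m+1$, with $q_+=\bar\tau$ and $q_-=\tau$. Put $W=\tau$ on $+$ edges, $W=\bar\tau$ on $-$ edges, and $X=2W$. Then
$$\mathbb EW=\mathbb E[WX]=2\tau\bar\tau,\qquad\mathbb EX^2=4\tau\bar\tau.$$
At depth $k\ge1$, let $\phi(z,\text{climb})$ be proportional to $\prod_{i\le k}(\lambda X_i/\gamma^n)$, with one common factor chosen so that $\phi\le1$. Set $\phi=0$ at all other pairs, including those at the root.

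Since $\lambda^2\mathbb EX^2/(C\gamma^{2n})=1$, the depths $1,\dots,m+1$ each contribute the same amount $E_0>0$ to $\mathbb E\phi^2$.

After climbing at a depth between $1$ and $m$, either bootstrap gives a target of at least $\lambda X\bar\theta\phi(x)$. After a leaf, the target is zero. Use $\psi(y)\ge Wy$ in the first case and $\psi(y)\ge\bar\tau y$ in the second. For all real $\theta,\bar\theta$, the mean update direction then satisfies
$$F(\theta,\bar\theta)\ge E_0\big[2\tau\bar\tau m(\lambda\bar\theta-\theta)-\bar\tau\theta\big]=L(\lambda_m\bar\theta-\theta),$$
where
$$L=E_0\bar\tau(2\tau m+1)\in(0,1],\qquad\lambda_m=\frac{2\tau m}{2\tau m+1}\lambda .$$
Since $\lambda>1$, we can choose $m$ so that $\lambda_m>1$.

(a) A fitted step solves $F(\theta_{k+1},\theta_k)=0$, so $\theta_{k+1}\ge\lambda_m\theta_k$.

(b) Taking expectations in (4) gives $\mathbb E\theta_{k+1}\ge(1-\eta L)\mathbb E\theta_k+\eta L\lambda_m\mathbb E\bar\theta_k$. Hence $\min\{\mathbb E\theta_k,\mathbb E\bar\theta_k\}$ grows by a factor of at least $1+\zeta\eta L(\lambda_m-1)$ at each step. ∎

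**Corollary 1.** By (7) at level $\frac12$ and stationarity, the map from $V$ to $Q$ is $\gamma$-Lipschitz. By (7) at level $\tau$, the map from $Q$ to $V$ is $1/(2\sqrt{\tau\bar\tau})$-Lipschitz. Their composition contracts inside the circle.

For divergence, take the instance above with $n=C=1$, and make the two directions the actions. Use the feature $\phi(s)$ for $V$, and the feature of the successor state for $Q$. The $Q$-regression is then exact, so the $V$-parameter follows the recursion in (a). ∎

## D Proof of Theorem 3(a)

Here $\lesssim$ and $\gtrsim$ hide positive constants depending only on $(\tau,\gamma,n,C)$. After rescaling, $|f-g|$, $|\psi(\delta_f)|$ and all test values are at most one.

**Concentration.** Condition on the starting pairs. By (2) and Hoeffding's inequality, $Q$ fails any given test in (5) with probability at most $2e^{-N\epsilon}$.

Fix $f\in\mathcal F$ and $h\in\mathcal H$, and put $u=f-Q$. By the Bernstein and Chernoff inequalities, with probability at least $1-3e^{-N\epsilon}$,
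$$\big|(\mathbb E_N-\mathbb E)[h(u)\psi(\delta_f)]\big|\le\sqrt{2\epsilon\,\mathbb Eh(u)^2}+2\epsilon,\qquad\mathbb E_Nh(u)^2\le2\,\mathbb Eh(u)^2+2\epsilon.$$
By a union bound, with probability at least $1-\xi$, the function $Q$ passes and these bounds hold for all $f$ and $h$.

On this event, let $f$ be any function that passes, and put $u'=B_f-B_Q$. For some $w\in[\bar\tau,\tau]$, we have $\psi(\delta_Q)-\psi(\delta_f)=w(u-\gamma^nu')$. Equation (2) and the test with $g=Q$ therefore give
$$\mathbb E\big[w\,h(u)(u-\gamma^nu')\big]\le4\sqrt{\epsilon\,\mathbb Eh(u)^2}+4\epsilon.\tag{8}$$
Pointwise, we also have
$$w\,h(u)(u-\gamma^nu')\ge-|h(u)|\,\psi\big(\gamma^n|u'|-|u|\big).\tag{9}$$

**The power test.** Take $p=2$ inside the circle and $p=2\alpha-2>\alpha$ outside it. In both cases $C\gamma^{np}K_p<1$. By (9), Lemma 1(i) and (1), the left side of (8) for $h_p$ is at least
$$A_p(1-C\gamma^{np}K_p)\,\mathbb E|u|^p.$$
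Since $\mathbb Eh_p(u)^2\le\mathbb E|u|^p$, solving (8) gives $\mathbb E|u|^p\lesssim\epsilon$. This completes the proof inside the circle.

**The critical test.** Outside the circle, $\mathbb Eh_*(u)^2\le\mathbb E|u|^{2\alpha-2}\lesssim\epsilon$. The right side of (8) for $h_*$ is therefore $\lesssim\epsilon$. It remains to bound the left side from below.

Put $b=1-2/\alpha$, $A=A_\alpha$, $U=|u|^\alpha$ and $U'=|u'|^\alpha$. Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(y)=(1-(\epsilon/y)^b)_+$. Define
$$S(z)=-\psi(\gamma^nz^{1/\alpha}-1)-A(1-z/C).$$
By Lemma 1(i) and (3), $S\ge0$. For $U>0$ and $z=U'/U$, the right side of (9) is $U\varphi'(U)\,[A(1-z/C)+S(z)]$. This equals
$$\begin{aligned}&A\Big[\varphi(U)-\frac{\varphi(U')}C\Big]+A\Big(1-\frac1C\Big)\big[U\varphi'(U)-\varphi(U)\big]+U\varphi'(U)S(z)\\&\qquad+\frac AC\big[\varphi(U')-\varphi(U)-\varphi'(U)(U'-U)\big].\end{aligned}\tag{10}$$
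When $U=0$, the right side of (9) is zero, which is at least the first term of (10). That first term has nonnegative expectation by (1). The other three terms are nonnegative.

We claim that those three terms sum to $\gtrsim\epsilon^bU^{1-b}=\epsilon^bu^2$ whenever $U\ge2\epsilon$. Note that $\varphi''(y)=b\epsilon^by^{-b-1}$ for $y>\epsilon$, and that
$$A(1-1/C)+S(1)=\bar\tau(1-\gamma^n)>0.$$
By continuity, there is $z_0\in(0,\frac12]$ such that $A(1-1/C)+S(z)\ge\bar\tau(1-\gamma^n)/2$ for $|z-1|\le z_0$.

- If $|z-1|\le z_0$, the second and third terms sum to at least a constant times
$$U\varphi'(U)-\varphi(U)=\int_\epsilon^Ub\,\epsilon^by^{-b}\,dy\ge\frac b2\,\epsilon^bU^{1-b}.$$
- If $|z-1|>z_0$, the last bracket is at least $\frac12z_0^2U^2\,\varphi''(2U)\ge\frac18\,b\,z_0^2\,\epsilon^bU^{1-b}$.

This proves the claim. Now (8) gives $\epsilon^b\,\mathbb E[u^2;\,U\ge2\epsilon]\lesssim\epsilon$. On the remaining event, $u^2\le(2\epsilon)^{2/\alpha}$. Hence $\|u\|^2\lesssim\epsilon^{2/\alpha}$. ∎

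## E Proof of Theorem 3(b) and (c)

Scale rewards so that $R_{\max}=1$, and first suppose $M\le0$. We build two worlds $\chi\in\{0,1\}$ whose values differ at common states, but whose data differ only at rare leaves.

**The tree.** Use the tree instance of Appendix C, with $(X,W)$ and $q_\pm$ from Lemma 1(ii) at $p=\alpha$. Write $w_+=\tau$ and $w_-=\bar\tau$. For a node $z$, let $Y(z)=\prod_i(X_i/\gamma^n)$ along its path. By Lemma 1(ii) and (3), the numbers
$$q^*_\pm=\frac{q_\pm w_\pm t_\pm}{\mathbb EW}=\frac{q_\pm}{C}\Big(\frac{t_\pm}{\gamma^n}\Big)^{\alpha}$$
sum to one. The corresponding path probabilities satisfy $P^*(z)=P(z)Y(z)^\alpha$.

Since $M\le0$, either $C>1$ or $\tau>\frac12$, and in the latter case $q^*\ne q$. Under $P^*$, the random walk $\log Y$ therefore has positive drift $(\log C+\mathrm{KL}(q^*\|q))/\alpha$. So with some probability $2\pi_0>0$, it stays nonnegative forever and tends to infinity.

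Put $T=(4N/d)^{1/\alpha}$. End each branch at the first node where $Y<1$, or $Y\ge T$, or the depth equals $m$. Call leaves with $Y\ge T$ *top* leaves, and choose $m$ so large that $P^*(\text{top})\ge\pi_0$. Then
$$\nu(\text{top})\le P(\text{top})\le T^{-\alpha}=\frac d{4N}.\tag{11}$$

Internal nodes have $Y\ge1$, so their total $P$-mass at depth $k$ is at most
$$\sum_{|z|=k}\sqrt{P(z)P^*(z)}\le\rho^k,\qquad\rho=C^{-1/2}\sum_\pm\sqrt{q_\pm q_\pm^*}<1.$$
An excursion from the root visits at most one leaf. Its expected length is thus bounded independently of $T$ and $m$, and so $\nu(o)\gtrsim1$.

**The value gap.** Fix a small constant $\kappa\in(0,\frac12]$, and put $r_*=(1-\gamma^n)\kappa^2$. Let $u$ solve the discounted linear system
$$u(z)=\begin{cases}\gamma^n\sum_\pm q_\pm w_\pm\,u(z\pm)/\mathbb EW,&z\text{ internal},\\ r_*\mathbb 1(z\text{ top})+\gamma^nu(o),&z\text{ a leaf}.\end{cases}\tag{12}$$
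Then $0\le u\le\kappa^2$. Expand (12) down to the leaves, and use $Y\le Tt_+/\gamma^n$ at top leaves:
$$u(z)\ge r_*\sum_{y\text{ top}}P^*(y\mid z)\frac{Y(z)}{Y(y)}\gtrsim\frac{Y(z)}T\,P^*(\text{top}\mid z).$$
Taking $z=o$ gives $\|u\|_{L^2(\nu)}\gtrsim1/T$.

If $M=0$, then $P(z)Y(z)^2=P^*(z)$, so
$$\|u\|^2_{L^2(\nu)}\gtrsim T^{-2}\sum_k\sum_{|z|=k}P^*(z)\,P^*(\text{top}\mid z)^2.$$
By Cauchy–Schwarz, each depth up to that of the shallowest top leaf contributes at least $\pi_0^2$. That depth is $\gtrsim\log T$, so in this case $\|u\|_{L^2(\nu)}\gtrsim\sqrt{\log T}/T$.

**Rewards.** Quitting pays $-1$. Climbing at a leaf pays $\chi r_*\mathbb 1(\text{top})$. Climbing at an internal node pays $r\in\{\pm\kappa,\pm1\}$ and selects the child given by the sign of $r$. In both worlds, $r$ has the law $\mathsf m$ determined by
$$\bar\tau\,\mathsf m(-1)=\tau\kappa\,\mathsf m(\kappa),\qquad\tau\,\mathsf m(1)=\bar\tau\kappa\,\mathsf m(-\kappa),\qquad\mathsf m(\pm\kappa)+\mathsf m(\pm1)=q_\pm.$$
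For small $\kappa$, this system has a positive solution with $\mathsf m(\pm1)=O(\kappa)$.

At an internal node $z$, the residual of the candidate value $\chi u$ is
$$\delta(r)=r+\chi\big(\gamma^nu(z\operatorname{sgn}r)-u(z)\big).$$
It is within $\kappa^2$ of $r$, so it has the sign of $r$. Since $\int\psi(r)\,d\mathsf m=0$, equation (12) gives $\int\psi(\delta)\,d\mathsf m=0$ in both worlds.

We now split $\mathsf m=\mathsf m_++\mathsf m_-$ so that
$$\int\psi(\delta)\,d\mathsf m_\pm=0,\qquad\text{and all but }O(\kappa)\text{ of the mass of }\mathsf m_\pm\text{ has sign }\pm.\tag{13}$$
Start with the restrictions of $\mathsf m$ to $\{\kappa,-1\}$ and $\{-\kappa,1\}$. Their integrals of $\psi(\delta)$ are $I$ and $-I$, with $|I|\le\kappa^2$.

- If $I>0$, transfer mass at $-\kappa$ from $\mathsf m_-$ to $\mathsf m_+$.
- If $I<0$, transfer mass at $\kappa$ from $\mathsf m_+$ to $\mathsf m_-$.

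Because $|\psi(\delta(\pm\kappa))|\ge\bar\tau\kappa/2$, a transfer of at most $2\kappa/\bar\tau$ makes both integrals vanish. For small $\kappa$, that much mass is available. This proves (13). The total masses are $|\mathsf m_\pm|=q_\pm+O(\kappa)$.

**Hidden types.** Replace each internal node by $J$ labelled copies. Independently at each node, give type $+$ to a uniformly random subset of $\lfloor J|\mathsf m_+|\rfloor$ copies, and type $-$ to the rest. These subsets are part of the instance.

On arrival at a node, the environment picks type $\pm$ with probability $|\mathsf m_\pm|$, and then a uniform copy of that type. The initial state is drawn in the same way. Climbing from a copy of type $\pm$ draws its reward from $\mathsf m_\pm/|\mathsf m_\pm|$. The law of nodes, actions and rewards is unchanged.

By (12) and (13), equation (2) holds at every copy with
$$Q(z,\text{climb})=\chi u(z),\qquad Q(z,\text{quit})=-1+\chi\gamma^nu(o)<0.$$
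So $Q$ does not depend on the hidden subsets, and the greedy bootstrap always climbs.

**Part (c).** For either world's $Q$, the expectile weight at an internal climb depends only on the sign of the reward. After reweighting, a copy of type $\pm$ still moves in direction $\pm$ with probability $1-O(\kappa)$. Averaged over types, the direction probabilities are $q_\pm+O(\kappa)$. Returns to the root and the choice of the next copy are unaffected. The law of $s_n$ therefore changes by a factor $1+O(\kappa)$, and we choose $\kappa$ according to $\varepsilon_0$.

**Indistinguishability.** Take $d$ disjoint components with independent uniform bits $\chi_1,\dots,\chi_d$, and let $\mu$ weight them equally. Let $\mathcal F$ consist of the $2^d$ resulting functions $Q$.

Average the law of the data over the hidden subsets. The data contain at most $2N$ copy labels. Condition on all nodes, types, actions and rewards. As $J\to\infty$, the labels seen at each node are distinct with probability tending to one. Given distinctness, they are uniform by permutation symmetry. So for large $J$, the data are within total variation $1/8$ of a law in which the labels are independent, uniform and uninformative.

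Under that law, flipping $\chi_j$ changes the data only if some segment starts at a top leaf of component $j$. By (11), this has probability at most $1/4$. The true laws for the two values of $\chi_j$ are thus within total variation $1/2$. Any guess of $\chi_j$ is wrong with probability at least $1/4$. The expected number of wrong guesses is then at least $d/4$, so at least $d/8$ are wrong with probability at least $1/8$.

Given $\hat Q$, let $\bar Q_j(z)$ be the average of $\hat Q(\cdot,\text{climb})$ over the copies of $z$ in component $j$. For large $J$, each copy has conditional probability at least $1/(2J)$. Jensen's inequality gives
$$\|\hat Q-Q\|^2\ge\frac1{2Cd}\sum_{j=1}^d\|\bar Q_j-\chi_ju\|_{L^2(\nu)}^2.$$
Guess $\chi_j$ according to which of $0$ and $u$ is nearer to $\bar Q_j$. Each wrong guess contributes at least $\|u\|_{L^2(\nu)}^2/4$ to the sum. Hence $\|\hat Q-Q\|\gtrsim\|u\|_{L^2(\nu)}$ with probability at least $1/8$, on average over instances and therefore on some instance. The bounds on the value gap prove (b) for $M\le0$.

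**Inside the circle.** Let each component be a single node with one action, followed by the waiting steps. Its reward is Bernoulli with mean $\frac12+\chi_j\sqrt{d/N}/8$.

The expectile of a Bernoulli variable with mean $q$ is $\tau q/(\tau q+\bar\tau(1-q))$, whose derivative is at least $\tau\bar\tau$. The two values of $Q$ therefore differ by $\gtrsim\sqrt{d/N}$. The relative entropy between the data laws for $\chi_j=1$ and $\chi_j=0$ is at most $1/16$, so their total variation distance is below $1/2$. The same guessing argument completes the proof. ∎

## F Scope of the analysis

*(i) Target.* The rates concern estimation of $Q^n_\tau$. Its distance from $Q^*$ is a separate bias, bounded by Ghanem and Ghogho for the greedy bootstrap.

*(ii) Worst case.* The negative results assert that hard instances exist. The setting $\tau=0.8$, $n=4$ lies outside the circle at $\gamma=0.99$, yet Ghanem and Ghogho report good benchmark performance with it. We report no experiments.

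*(iii) Critics.* Theorem 1 covers convex classes, and Theorem 3 covers arbitrary finite classes. Neither describes gradient training of neural critics or the use of ensemble penalties.
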